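\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fv}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}{Method}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Single Convergence Proof for the Ito--Fukuda Family of Subgradient- and Gradient-Based Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ito and Fukuda. The theorem covers two subgradient methods, a classical gradient method and a fast gradient method, each with mirror-descent and dual-averaging updates mixed in any order. Our proof rests on two observations. First, a non-smooth convex function satisfies the quadratic upper bound of an inexact oracle if its value is taken at the old point instead of the new one. The subgradient methods are therefore the gradient methods with null steps, and one three-line computation serves for all four. Second, mirror descent is dual averaging with the accumulated model replaced by a tangent, so one two-sided inequality handles every mixture. We recover the original estimates with the same constants and under the same hypotheses.

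\medskip\noindent
\textbf{Keywords:} non-smooth and structured convex optimization; mirror descent; dual averaging; fast gradient method; inexact oracle; null step
\end{abstract}

\section{Introduction}

\subsection{Background on the unifying framework and related analyses}

The Mirror-Descent (MD) method \cite{BT03,NY83} and the Dual-Averaging (DA) method \cite{Nes09} minimize a Lipschitz convex function at the rate $O(1/\sqrt k)$. A variant of the latter achieves this rate at its test points \cite{NS15}. For smooth and composite problems, both have classical versions of rate $O(1/k)$ and fast versions of rate $O(1/k^2)$ \cite{DGN14,Nes05,Tseng08}.

Ito and Fukuda \cite{IF} placed these methods in one framework. Their theorem allows general convex lower models of the objective, inexact oracles, a growing multiple of the prox-function, and a free choice between MD and DA at each iteration. The proof has two parts. An induction over the blocks between consecutive MD updates shows that every mixture has a certain property. Three estimate relations are then derived from this property, through two base cases and four different induction steps, one for each method. Ito \cite{Ito} extended the framework to strongly convex objectives, again with separate methods for non-smooth and structured problems.

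Short analyses are now known for many parts of this theorem. Juditsky, Kwon and Moulines \cite{JKM} interpolate between MD and DA for linear models and a fixed regularizer, and derive their applications one at a time. Fang {\it et al.} \cite{FHPF} prove matching regret bounds for DA and a stabilized MD with varying scaling. Cutkosky \cite{Cut} and Joulani {\it et al.} \cite{JRGS} convert regret bounds into bounds at the test points, and obtain acceleration from optimistic online learning. Diakonikolas and Orecchia \cite{DO} track an approximate duality gap and bound a discretization error for each method. Gutman and Pe\~na \cite{GP} treat MD steps with a fixed reference function through two identities for Fenchel conjugates, one used for the subgradient method and the other for the gradient methods. To our knowledge, none of the results in this paragraph contains the whole theorem of \cite{IF}.

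\subsection{Our contributions}

We prove the whole theorem (Theorem~\ref{main}) from first principles, with two simplifications.

The main one reduces four convergence arguments to one. Lemma~\ref{null} puts non-smooth and structured problems under the same inequality, with no loss in the constants and no Lipschitz assumption. The four methods then become the four entries of Table~\ref{four}, and a single chain of three inequalities (Theorem~\ref{general}) proves all their estimates. The methods enter only through a check of their defining linear relations. No estimate relations, base cases, conjugate functions or online-to-batch conversions are needed.

\begin{table}[htbp]
\centering
\caption{The four methods as instances of one scheme. An iteration proposes to move from the test point $x_k$ to a point $u_k$. The objective is measured at $y_k$ with weight $A_k$.}
\label{four}
\medskip
\begin{tabular}{l|l|l}
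\hline
 & null step: $y_k=x_k$ & full step: $y_k=u_k$\\
\hline\hline
$A_k=\lambda_k$ & subgradient method (a) & classical gradient method\\
$A_k=\lambda_0+\dots+\lambda_k$ & subgradient method (b) & fast gradient method\\
\hline
\end{tabular}
\end{table}

The second simplification removes the induction over blocks. After subtracting the prox-term, the MD and DA updates are the two ends of one inequality, (\ref{sandwich}), and the order of the updates plays no role.

The individual tools are known. Lemma~\ref{tangent} is the three-point inequality \cite{CT,Tseng08} in a different notation. Replacing a model by a tangent is the aggregation used in bundle methods \cite{Kiw}, and related comparisons of MD and DA appear in \cite{JKM,McM}. The computation in Theorem~\ref{general} is the one used for fast gradient methods in \cite{IF,Nes05,Tseng08}. The weight $A_k$, which joins the two rows of Table~\ref{four}, comes from the intermediate gradient method \cite{DGN13,DG}. The idea that a gradient step cancels the error term of mirror descent is from \cite{AZO,DO}. What we add is the exact identification of the two columns of the table, and the resulting proof of the full theorem.

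Section~\ref{sec-existing} states the methods and the theorem. Its two assertions are proved in Sections~\ref{sec-aux} and~\ref{sec-scheme}. The latter ends with the explicit rates and the bounds on the iterates.

\subsection{Problem setting and assumptions}

Let $Q$ be a nonempty closed convex subset, possibly unbounded, of a finite-dimensional real space with norm $\norm{\cdot}$ and dual norm $\norm{\cdot}_*$. We minimize over $Q$ a lower semicontinuous (lsc) convex function $f$ which is finite on $Q$ and has a minimizer $x^*\in Q$. Relations between functions are always meant pointwise on $Q$.

The {\it prox-function} $d$ is continuously differentiable and $\sigma$-strongly convex on $Q$, where $\sigma>0$, and $\min_Qd=d(x_0)=0$. With $l_d(z;x):=d(z)+\fv{\nabla d(z)}{x-z}$, we have
\begin{equation}\label{strong}
\frac\sigma2\norm{x-z}^2\le d(x)-l_d(z;x),\qquad x,z\in Q.
\end{equation}
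For each $y\in Q$ we are given an lsc convex function $l_f(y;\cdot)\le f$, finite on $Q$. There are two classes of problems.
\begin{itemize}
\item {\it Non-smooth problems.} Here $l_f(y;x)=f(y)+\fv{g(y)}{x-y}$ with $g(y)\in\partial f(y)$.
\item {\it Structured problems.} Here there are $L(y)>0$ and $\delta(y)\ge0$ such that
\begin{equation}\label{struc}
f(x)\le l_f(y;x)+\frac{L(y)}2\norm{x-y}^2+\delta(y),\qquad x,y\in Q.
\end{equation}
\end{itemize}
In the second class $l_f(y;\cdot)$ need not be affine. This class contains the smooth, composite, saddle and inexact-oracle problems of \cite{IF}.

\section{Existing methods and their estimates}\label{sec-existing}

The definitions and the theorem in this section are those of \cite{IF}, in shortened notation.

\subsection{The auxiliary functions}

Fix {\it weights} $\lambda_k>0$ $(k\ge0)$ and {\it scaling parameters} $0<\beta_{-1}\le\beta_0\le\beta_1\le\cdots$. Put $S_k:=\sum_{i=0}^k\lambda_i$ and $S_{-1}:=0$. For {\it test points} $x_k\in Q$, write $l_k:=l_f(x_k;\cdot)$. The methods use {\it auxiliary functions} $\psi_k$ $(k\ge-1)$, each attaining a finite minimum $\psi_k^*$ over $Q$ at a point $z_k$.

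\begin{property}\label{prop}
For all $k\ge0$:
\begin{itemize}
\item[(i)] $\psi_{-1}^*=0$ and $z_{-1}=x_0$;
\item[(ii)] $\psi_k\ge\psi_{k-1}^*+\lambda_kl_k+\beta_kd-\beta_{k-1}l_d(z_{k-1};\cdot)$;
\item[(iii)] $\psi_k^*\le\sum_{i=0}^k\lambda_il_i+\beta_kl_d(z_k;\cdot)$.
\end{itemize}
\end{property}

The principal examples start from $\psi_{-1}:=\beta_{-1}d$ and use, for each $k\ge0$, one of two updates:
\begin{align}
\text{extended MD:}\quad \psi_k&:=\psi_{k-1}^*+\lambda_kl_k+\beta_kd-\beta_{k-1}l_d(z_{k-1};\cdot),\label{MD}\\
\text{DA:}\quad \psi_k&:=\psi_{k-1}+\lambda_kl_k+(\beta_k-\beta_{k-1})d.\label{DA}
\end{align}

\subsection{The four methods and the convergence theorem}

A method specifies the test points $x_k$ and the approximate solutions $\hat x_k$ for $k\ge0$.

\begin{method}[Subgradient methods, for non-smooth problems]\label{SG}
\[
\text{\rm(a)}\quad x_k:=z_{k-1},\quad \hat x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_ix_i;
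\qquad\qquad
\text{\rm(b)}\quad \hat x_k:=x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_iz_{i-1}.
\]
\end{method}

\begin{method}[Classical Gradient Method (CGM), for structured problems]
\[
x_k:=z_{k-1},\qquad \hat x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_iz_i.
\]
\end{method}

\begin{method}[Fast Gradient Method (FGM), for structured problems]
\[
x_k:=\frac1{S_k}\Big(\sum_{i=0}^{k-1}\lambda_iz_i+\lambda_kz_{k-1}\Big),\qquad
\hat x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_iz_i.
\]
\end{method}

The next statement collects \cite[Proposition 3.3 and Corollaries 4.3 and 5.2]{IF}.

\begin{theorem}[Ito and Fukuda]\label{main}
\leavevmode
\begin{itemize}
\item[(A)] Every sequence obtained from $\psi_{-1}=\beta_{-1}d$ by the updates (\ref{MD}) and (\ref{DA}), in any order, has Property~\ref{prop}.
\item[(B)] For any auxiliary functions with Property~\ref{prop}, the four methods satisfy
\begin{equation}\label{bound}
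f(\hat x_k)-f(x^*)\le\frac{\beta_kl_d(z_k;x^*)+C_k}{S_k},\qquad k\ge0,
\end{equation}
where
\[
C_k:=\begin{cases}
\sum_{i=0}^k\lambda_i^2\norm{g(x_i)}_*^2/(2\sigma\beta_{i-1})&\text{for Method~\ref{SG} (a) and (b)},\\[1mm]
\sum_{i=0}^k\lambda_i\delta(x_i)&\text{for the CGM, if }\sigma\beta_{i-1}/\lambda_i\ge L(x_i)\text{ for all }i,\\[1mm]
\sum_{i=0}^kS_i\delta(x_i)&\text{for the FGM, if }\sigma\beta_{i-1}S_i/\lambda_i^2\ge L(x_i)\text{ for all }i.
\end{cases}
\]
Moreover, $f(\hat x_k)$ may be replaced by its upper bound $S_k^{-1}\sum_{i=0}^k\lambda_if(x_i)$ for Method~\ref{SG}~(a), and by its upper bound $S_k^{-1}\sum_{i=0}^k\lambda_if(x_{i+1})$ for the CGM.
\end{itemize}
\end{theorem}

\section{Construction of auxiliary functions from tangents}\label{sec-aux}

Define
\[
h_k:=\psi_k-\beta_kd,\qquad a_k:=\psi_k^*-\beta_kl_d(z_k;\cdot).
\]
The function $a_k$ is affine and agrees with $h_k$ at $z_k$. The optimality of $z_k$ makes it a tangent.

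\begin{lemma}\label{tangent}
If $h_k$ is finite and convex on $Q$, then $a_k\le h_k$.
\end{lemma}

\begin{proof}
For $x\in Q$, $t\in(0,1]$ and $w:=z_k+t(x-z_k)$,
\[
0\le\frac{\psi_k(w)-\psi_k(z_k)}t\le h_k(x)-h_k(z_k)+\beta_k\frac{d(w)-d(z_k)}t.
\]
As $t\downarrow0$, the right-hand side tends to $h_k(x)-a_k(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} (A)]
Condition (i) is clear. We have $h_{-1}=0$, and the two updates read
\[
h_k=a_{k-1}+\lambda_kl_k\quad\text{(MD)},\qquad\qquad h_k=h_{k-1}+\lambda_kl_k\quad\text{(DA)}.
\]
Thus each $h_k$ is finite, lsc and convex on $Q$, and the lsc strongly convex function $\psi_k$ has a unique minimizer. By Lemma~\ref{tangent}, either update gives
\begin{equation}\label{sandwich}
a_{k-1}+\lambda_kl_k\ \le\ h_k\ \le\ h_{k-1}+\lambda_kl_k.
\end{equation}
The left inequality is (ii). Summing the right one gives $a_k\le h_k\le\sum_{i=0}^k\lambda_il_i$, which is (iii).
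\end{proof}

\section{A single scheme for non-smooth and structured problems}\label{sec-scheme}

\subsection{The general estimate in the unifying framework}

The two classes of problems obey the same upper bound. They differ in the point at which $f$ is evaluated.

\begin{lemma}\label{null}
Let $x,u\in Q$ and $\Lambda>0$. The inequality
\[
f(y)\le l_f(x;u)+\frac\Lambda2\norm{u-x}^2+\varepsilon
\]
holds
\begin{itemize}
\item[(a)] for a non-smooth problem, with $y=x$ and $\varepsilon=\norm{g(x)}_*^2/(2\Lambda)$;
\item[(b)] for a structured problem, with $y=u$ and $\varepsilon=\delta(x)$, provided that $\Lambda\ge L(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Young's inequality $\fv{g(x)}{x-u}\le\frac\Lambda2\norm{u-x}^2+\frac1{2\Lambda}\norm{g(x)}_*^2$. Part (b) follows from (\ref{struc}).
\end{proof}

We call $y=x$ a {\it null step} and $y=u$ a {\it full step}. The following computation does not depend on which is taken.

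\begin{theorem}\label{general}
Assume Property~\ref{prop}. Let $A_k\ge\lambda_k$ and $\Lambda_k:=\sigma\beta_{k-1}A_k/\lambda_k^2$. Suppose that points $y_{-1},y_k,u_k\in Q$ and numbers $\varepsilon_k$ satisfy, for all $k\ge0$,
\begin{gather}
A_kx_k=(A_k-\lambda_k)y_{k-1}+\lambda_kz_{k-1},\qquad
A_ku_k=(A_k-\lambda_k)y_{k-1}+\lambda_kz_k,\label{scheme}\\
f(y_k)\le l_k(u_k)+\frac{\Lambda_k}2\norm{u_k-x_k}^2+\varepsilon_k.\label{step}
\end{gather}
Then, for all $k\ge0$,
\begin{equation}\label{master}
\sum_{i=0}^k\big[A_if(y_i)-(A_i-\lambda_i)f(y_{i-1})\big]\le S_kf(x^*)+\beta_kl_d(z_k;x^*)+\sum_{i=0}^kA_i\varepsilon_i.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{scheme}), $A_i(u_i-x_i)=\lambda_i(z_i-z_{i-1})$. Hence (\ref{step}) gives
\begin{align*}
A_if(y_i)-A_i\varepsilon_i
&\le A_il_i(u_i)+\frac{\sigma\beta_{i-1}}2\norm{z_i-z_{i-1}}^2\\
&\le\big[(A_i-\lambda_i)f(y_{i-1})+\lambda_il_i(z_i)\big]+\big[\beta_id(z_i)-\beta_{i-1}l_d(z_{i-1};z_i)\big]\\
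&\le(A_i-\lambda_i)f(y_{i-1})+\psi_i^*-\psi_{i-1}^*.
\end{align*}
In the second line, the first bracket uses the convexity of $l_i$ and $l_i\le f$, and the second uses (\ref{strong}) and $\beta_{i-1}d\le\beta_id$. The third line is (ii) at $z_i$. Now sum over $i=0,\dots,k$. We have $\psi_{-1}^*=0$ by (i), and $\psi_k^*\le S_kf(x^*)+\beta_kl_d(z_k;x^*)$ by (iii) and $l_i\le f$.
\end{proof}

\subsection{Convergence analysis of the four methods}

\begin{proof}[Proof of Theorem~\ref{main} (B)]
Put $y_{-1}:=x_0$, and choose $A_k$ and $y_k$ as follows:
\[
\begin{array}{c|cccc}
&\text{Method \ref{SG} (a)}&\text{Method \ref{SG} (b)}&\text{CGM}&\text{FGM}\\\hline
A_k&\lambda_k&S_k&\lambda_k&S_k\\
y_k&x_k&x_k=\hat x_k&z_k=x_{k+1}&\hat x_k
\end{array}
\]
The first equation of (\ref{scheme}) reads $x_k=z_{k-1}$ if $A_k=\lambda_k$, and $S_kx_k=S_{k-1}y_{k-1}+\lambda_kz_{k-1}$ if $A_k=S_k$. In each case this is the definition of the test point. Define $u_k\in Q$ by the second equation. For the CGM and the FGM, it gives $u_k=y_k$.

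So the subgradient methods take null steps and the gradient methods take full steps. For the latter, the hypothesis on $L(x_k)$ is exactly $\Lambda_k\ge L(x_k)$. Lemma~\ref{null} therefore supplies (\ref{step}) with
\[
A_k\varepsilon_k=\frac{\lambda_k^2\norm{g(x_k)}_*^2}{2\sigma\beta_{k-1}}\quad\text{(null step)},\qquad\qquad
A_k\varepsilon_k=A_k\delta(x_k)\quad\text{(full step)}.
\]
Thus the last sum in (\ref{master}) is $C_k$. If $A_i=S_i$, the left-hand side of (\ref{master}) telescopes to $S_kf(y_k)=S_kf(\hat x_k)$. If $A_i=\lambda_i$, it equals $\sum_{i=0}^k\lambda_if(y_i)$, which is at least $S_kf(\hat x_k)$ by convexity. Dividing by $S_k$ proves all the claims.
\end{proof}

\begin{remark}
Non-smooth problems can also be treated as structured ones through the inexact oracle model \cite{DGN14}. That reduction keeps the full step, and it does not give Theorem~\ref{main}. Take $Q=\mathbb R$ and $x=0$. For $f(u)=M|u|$ and $g(0)=M$, a full step valid for all $u$ requires $\varepsilon\ge2M^2/\Lambda$, four times the value in Lemma~\ref{null}~(a). For $f(u)=u^4$, no finite $\varepsilon$ suffices. The null step avoids both losses.
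\end{remark}

\subsection{Particular choices of the parameters}

The proof of Theorem~\ref{main} is complete. We also record its explicit forms \cite[Corollaries 4.4 and 5.3]{IF}, which follow by substitution as in \cite{IF}. Following \cite{Nes09}, let $\hat\beta_{-1}=\hat\beta_0=1$ and $\hat\beta_{k+1}=\hat\beta_k+1/\hat\beta_k$ for $k\ge0$. Write
\[
\ell_k:=l_d(z_k;x^*)\le d(x^*),\qquad M_k:=\max_{0\le i\le k}\norm{g(x_i)}_*,\qquad r_k:=\frac{1/2+\sqrt{2k+1}}{k+1}.
\]

\begin{corollary}
Assume Property~\ref{prop}, and let $\gamma,\rho>0$. In the second row below assume $g(x_k)\ne0$ for all $k$. In the last two rows assume $L(\cdot)\equiv L$ and $\delta(\cdot)\equiv\delta$. Then the following bounds hold for $k\ge0$.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|cc|c|c}
&\lambda_k&\beta_k&\text{bound on }f(\hat x_k)-f(x^*)&D_k\\\hline
\text{Method \ref{SG}}&1&\gamma\hat\beta_k&\Big(\gamma\ell_k+\dfrac{M_k^2}{2\sigma\gamma}\Big)r_k&\dfrac{M_k^2}{\sigma^2\gamma^2}\\
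\text{Method \ref{SG}}&\dfrac1{\norm{g(x_k)}_*}&\dfrac{\hat\beta_k}{\rho\sqrt\sigma}&\dfrac{M_k}{\sqrt\sigma}\Big(\dfrac{\ell_k}\rho+\dfrac\rho2\Big)r_k&\dfrac{\rho^2}\sigma\\
\text{CGM}&1&\dfrac L\sigma&\dfrac{L\ell_k}{\sigma(k+1)}+\delta&\dfrac{2\delta(k+1)}L\\
\text{FGM}&\dfrac{k+1}2&\dfrac L\sigma&\dfrac{4L\ell_k}{\sigma(k+1)(k+2)}+\dfrac{k+3}3\delta&\dfrac{\delta(k+1)(k+2)(k+3)}{6L}
\end{array}
\]
The replacements of $f(\hat x_k)$ in Theorem~\ref{main} remain valid. Moreover, $\norm{x_0-x^*}^2\le2d(x^*)/\sigma$, and
\[
\norm{x-x^*}^2\le\frac{2d(x^*)}\sigma+D_k\qquad\text{for all }x\in{\rm conv}\{z_{-1},\dots,z_k\}.
\]
This convex hull contains $x_{k+1}$ and $\hat x_k$, and for Method~\ref{SG} also $\hat x_{k+1}$.
\end{corollary}

\begin{proof}
The recursion gives $\hat\beta_k=\sum_{i=0}^k1/\hat\beta_{i-1}$. Also $\hat\beta_k\le\frac12+s_k$ with $s_k:=\sqrt{2k+1}$. This follows by induction, since $t+1/t$ increases on $[1,\infty)$ and $s_{k+1}-s_k=2/(s_k+s_{k+1})\ge1/(s_k+\frac12)$.

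The last two rows satisfy the hypotheses on $L(x_k)$ in Theorem~\ref{main}. In the four rows, respectively,
\begin{align*}
S_k&=k+1,& C_k&\le M_k^2\hat\beta_k/(2\sigma\gamma);\\
S_k&\ge(k+1)/M_k,& C_k&=\rho\hat\beta_k/(2\sqrt\sigma);\\
S_k&=k+1,& C_k&=(k+1)\delta;\\
S_k&=(k+1)(k+2)/4,& C_k&=(k+1)(k+2)(k+3)\delta/12.
\end{align*}
The numerator $\beta_k\ell_k+C_k$ in (\ref{bound}) is nonnegative because $f(\hat x_k)\ge f(x^*)$. We may therefore substitute the bounds on $C_k$, $S_k$ and $\hat\beta_k$, which gives the rates. The same nonnegativity and (\ref{strong}) give
\[
\norm{z_k-x^*}^2\le\frac2\sigma\big(d(x^*)-\ell_k\big)\le\frac2\sigma\Big(d(x^*)+\frac{C_k}{\beta_k}\Big)\le\frac{2d(x^*)}\sigma+D_k.
\]
For $z_{-1}=x_0$, use (\ref{strong}) and $l_d(x_0;x^*)\ge0$, which holds because $x_0$ minimizes $d$. The last bound follows since $D_k$ is nonnegative and nondecreasing and balls are convex.
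\end{proof}

\section{Concluding remarks}

The theorem of Ito and Fukuda follows from the optimality condition for $z_k$, Young's inequality and one chain of three inequalities. The same proof also covers the following variants.

\begin{itemize}
\item Any lsc convex $h_k$ between the two ends of (\ref{sandwich}) is admissible. For example, one may take a convex combination of the MD and DA updates.
\item The point $y_k$ may be replaced by any point of $Q$ with no larger objective value, such as the result of a line search, before $x_{k+1}$ is formed by (\ref{scheme}). Inequality (\ref{step}) is preserved.
\item Suppose that $A_0=\lambda_0$ and $\lambda_k\le A_k\le A_{k-1}+\lambda_k$ for $k\ge1$. Then the left-hand side of (\ref{master}) is $\sum_{i=0}^kw_if(y_i)$, where $w_k=A_k$ and $w_i=A_i+\lambda_{i+1}-A_{i+1}$ for $i<k$. These weights are nonnegative and sum to $S_k$. Hence (\ref{bound}) holds with $\hat x_k=S_k^{-1}\sum_iw_iy_i$ and $C_k=\sum_iA_i\varepsilon_i$. This gives intermediate methods in the spirit of \cite{DGN13} for every mixture of MD and DA.
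\end{itemize}

We have not treated the extensions to strongly convex objectives and conditional gradient methods in \cite{Ito}.

\end{document}
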